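# THE EXACT EFFICIENCY BOUND FOR GARCH PARAMETERS WHEN OBSERVATIONS ARE REPLACED BY OUTLIERS

Claude

*Autonomous unpublished manuscript*

An adversary inspects $n$ observations of a stationary GARCH$(p,q)$ sequence and replaces at most $m$ of them by arbitrary numbers. For every known $m=o(n)$ we find the locally minimax error in estimating a linear function of the parameters, including the constant, under Huber's criterion of overshoot and undershoot probabilities. The bound is the value of a convex variational problem. It holds for all estimators, and we construct one that attains it. For $m=o(n^{1/2})$ it is the error of the maximum likelihood estimator on clean data. For $m/n^{1/2}\to\infty$ it is given by the derivative of Ornstein's $\bar d$-distance, which we show to exist. We assume positive, identifiable coefficients. The innovation density is known or lies in a smooth finite-dimensional family, with finite Fisher information and a finite moment of some positive order.

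**1. Introduction.** The GARCH$(p,q)$ model of Bollerslev (1986) is given by

$$y_t=\sigma_t\varepsilon_t,\tag{1.1}$$

$$\sigma_t^2=\omega+\sum_{1\le i\le p}\alpha_iy_{t-i}^2+\sum_{1\le j\le q}\beta_j\sigma_{t-j}^2,\tag{1.2}$$

where the $\varepsilon_t$ are independent with a common density $f_\nu$. The shape parameter $\nu$ is finite dimensional and may be absent. The vector $\theta=(\omega,\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q,\nu)$ ranges over an open set $\Theta\subset\mathbb R^d$. Put $\mathcal A(x)=\sum\alpha_ix^i$ and $\mathcal B(x)=1-\sum\beta_jx^j$. We assume throughout $\Theta$ that

$$\omega,\alpha_i,\beta_j>0,\qquad \mathcal A\text{ and }\mathcal B\text{ are coprime},\tag{1.3}$$

$$\gamma_L<0,\tag{1.4}$$

$$\sup_\nu\int|y|^\kappa f_\nu(y)\,dy<\infty\qquad\text{for some }\kappa>0.\tag{1.5}$$

Here $\gamma_L$ is the top Lyapounov exponent of the recursion, so (1.4) is the stationarity condition of Bougerol and Picard (1992). We write $P_\theta$ for the law of the stationary solution. With $\varphi(y;\lambda,\nu)=e^{-\lambda/2}f_\nu(e^{-\lambda/2}y)$, we also assume that

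$$\begin{gathered}(\lambda,\nu)\mapsto\varphi^{1/2}(\cdot\,;\lambda,\nu)\in L^2(\mathbb R)\text{ is one-to-one and continuously}\\ \text{differentiable, with nonsingular Fisher information.}\end{gathered}\tag{1.6}$$

For a known density $f$, this only requires the Fisher information for scale, $I_f$, to be finite.

The Gaussian quasi-likelihood estimator was studied by Lee and Hansen (1994), Lumsdaine (1996) and Berkes, Horváth and Kokoszka (2003). Berkes and Horváth (2004) allowed a general function $h$ in place of the normal density. They showed that a single number determines the efficiency of the resulting estimator and that $h=f$ is the best choice. Drost and Klaassen (1997) constructed adaptive estimators for GARCH$(1,1)$.

These comparisons assume that every observation is genuine. A heavy-tailed $h$ protects against large innovations, but a false observation also enters all later fitted volatilities. One such observation can ruin the estimators in the class of Berkes and Horváth (Example 2.1). We ask what replaces the optimality of maximum likelihood when some observations are false.

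For independent observations the answer goes back to Huber (1968) and Rieder (1980): one clips the score. For time series, Künsch (1984) and Mancini, Ronchetti and Trojani (2005) found optimal estimators within classes of M-estimators with bounded influence. Martin and Yohai (1986) computed the influence of specified outlier processes. Papantoni-Kazakos and Gray (1979) and Boente, Fraiman and Yohai (1987) studied qualitative robustness. Robust GARCH estimators were proposed by Muler and Yohai (2008) and Hill (2015), among others. To our knowledge, no earlier work gives a sharp bound over all estimators when observations of such a process are replaced.

Let $H(x,y)$ be the number of coordinates in which $x,y\in\mathbb R^n$ differ. Instead of $y=(y_1,\dots,y_n)$ we observe some $x$ with $H(x,y)\le m=m_n$. The positions and values of the replacements may depend on all of $y$. Fix $a\in\mathbb R^d\setminus\{0\}$ and $z>0$, and let $\Phi$ be the standard normal distribution function. Following Huber (1968), the error $e_n(T,u)$ of an estimator $T$ of $a^Tu$ is the infimum of the numbers $e\ge0$ such that, for each choice of sign,

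$$P_u\{\pm(T(x)-a^Tu)>e\text{ for some }x\text{ with }H(x,y)\le m\}\le\Phi(-z).\tag{1.7}$$

Outer probabilities are used where needed.

Let $\mathcal W$ be the linear space of bounded Borel functions of finitely many consecutive observations. For $\Psi\in\mathcal W$ with window length $k$, write $\Psi_t=\Psi_t(y)=\Psi(y_{t-k+1},\dots,y_t)$ and define

$$\Gamma_\theta(\Psi)=\nabla_\theta E_\theta\Psi_0,\qquad \|\Psi\|_\theta^2=\sum_{t\in\mathbb Z}\operatorname{Cov}_\theta(\Psi_0,\Psi_t),$$

$$\Delta(\Psi)=\sup\Big|\sum_{t\in\mathbb Z}\{\Psi_t(y)-\Psi_t(y')\}\Big|.$$

The supremum is over all pairs of real sequences that differ in one place. Thus $\Delta$ is the joint effect of one replacement on all the windows containing it. We show in Section 3 that $\Gamma_\theta$ and $\|\cdot\|_\theta$ exist. Put $d_n=n^{-1/2}+m/n$ and

$$B_n(\theta)=\inf\Big\{\frac{z}{n^{1/2}}\|\Psi\|_\theta+\frac mn\,\Delta(\Psi):\ \Psi\in\mathcal W,\ \Gamma_\theta(\Psi)=a\Big\}.\tag{1.8}$$

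From now on $U\subset\Theta$ is compact and $\theta$ is an interior point of $U$.

THEOREM 1.1. *If* (1.3)–(1.6) *hold and* $m=o(n)$, *then there is* $C_0<\infty$ *such that*

$$\liminf_{n\to\infty}\ \inf_T\ \sup_{|u-\theta|\le C_0d_n}\frac{e_n(T,u)}{B_n(\theta)}\ge1,$$

*where the infimum is over all Borel functions* $T:\mathbb R^n\to\mathbb R$.

THEOREM 1.2. *If* (1.3)–(1.6) *hold and* $m=o(n)$, *then there are estimators* $T_n$, *depending only on the model and on* $U,a,z,m$, *such that*

$$\limsup_{n\to\infty}\frac{e_n(T_n,u_n)}{B_n(\theta)}\le1$$

*for every interior point* $\theta$ *of* $U$ *and every sequence* $u_n\to\theta$.

When outliers are numerous, the bound has a geometric meaning. The distance of Ornstein (1973) is

$$\bar d(u,v)=\sup_n n^{-1}\inf EH(y,y'),$$

where the infimum is over all couplings of samples of size $n$ from $P_u$ and $P_v$. Let

$$N_\theta(\mathbf h)=\sup\{\mathbf h^T\Gamma_\theta(\Psi):\Delta(\Psi)\le1\},\qquad \Omega(s)=\sup\{a^T(u-v):u,v\in U,\ \bar d(u,v)\le s\}.$$

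THEOREM 1.3. *Assume* (1.3)–(1.6).

(i) $N_\theta$ *is a norm and* $\bar d(\theta,\theta+s\mathbf h)/|s|\to N_\theta(\mathbf h)$ *as* $s\to0$. *If* $m/n^{1/2}\to\infty$, *then*

$$B_n(\theta)\sim\frac mn\,\max_{\mathbf h\ne0}\frac{a^T\mathbf h}{N_\theta(\mathbf h)}.$$

(ii) *If* $m/n\to\pi\in(0,1)$, *then all limit points of* $\inf_T\sup_{u\in U}e_n(T,u)$ *lie between* $\Omega(2\pi-)/2$ *and* $\Omega(2\pi)/2$.

The theorems are proved in Section 4.

REMARK 1.1. For independent observations, replacing a centered $\Psi$ by its projection $\sum_tE(\Psi_t\mid y_0)$ preserves $\Gamma_\theta$ and increases neither $\|\cdot\|_\theta$ nor $\Delta$. Then (1.8) is the classical problem solved by a clipped score. Under dependence this reduction is not available. We instead split the score into two parts by duality. One part is hidden by sampling error. Lemma 4.3, the main step, shows that the adversary can imitate the other. Duality between bias and variance is familiar from Donoho (1994), and Theorem 1.3(ii) is an analogue of the bias bounds of Donoho and Liu (1988).

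REMARK 1.2. Section 4 uses only (3.5), (3.6) and the conclusions of Lemmas 3.3–3.6. The theorems therefore hold for every parametric family of stationary sequences with these properties.

REMARK 1.3. If the density is completely unknown, Theorem 1.1 gives a lower bound through each finite-dimensional submodel. We do not prove that the supremum of these bounds is attained. We also have no closed form for (1.8). Our estimator is obtained from convex programs of slowly growing dimension.

**2. Examples.**

EXAMPLE 2.1. Let $h$ be positive and continuous. The estimator of Berkes and Horváth (2004) maximizes

$$\sum_{1<t\le n}\log\{\hat w_t^{-1/2}h(x_t\hat w_t^{-1/2})\},\qquad \hat w_t=c_0+\sum_{1\le i<t}c_ix_{t-i}^2,$$

where the $c_i=c_i(u)$ are defined in Section 3. The maximum is over the parameters whose coordinates lie in $[\underline u,\overline u]$ and satisfy $\sum\beta_j\le\rho_0$, where $0<q\underline u<\rho_0<1$. Fix $n>p+q+1$ and let $x_1\to\infty$. After adding $(n-1)\log x_1$, the criterion converges uniformly to

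$$(n-1)\log h(0)-\tfrac12\sum_{1\le i<n}\log c_i(u).$$

This is strictly decreasing in each $\alpha_i$ and $\beta_j$. Hence their estimates all tend to $\underline u$, whatever the other observations are.

EXAMPLE 2.2. Let $\mathbf J$ be the information matrix and put $v_0=(a^T\mathbf J^{-1}a)^{1/2}$. For known $f$ we have $\mathbf J=I_f\mathbf A/4$, where $\mathbf A=E(\nabla\log\sigma_0^2)(\nabla\log\sigma_0^2)^T$. Thus $v_0^2$ is the variance found by Berkes and Horváth (2004) for the likelihood estimator. By (3.10),

$$n^{1/2}B_n\ge zv_0+\Delta_0\,m/n^{1/2}\qquad\text{with }\Delta_0>0,$$

and $n^{1/2}B_n\to zv_0$ if $m=o(n^{1/2})$. So the efficiency available from clean data can be retained if and only if $m=o(n^{1/2})$.

EXAMPLE 2.3. Let $f$ be a given Student density, or be proportional to $(1+|y|)^{-b}$ with a given $b>1$. Its scale score is bounded and Lipschitz in $\log|y|$. Compute the GARCH score from the last $L$ lags only, and call the result $D^L$. It is bounded by $CL$, so its components have $\Delta\le CL^2$. The proof of Lemma 3.3 shows that it is within $Ce^{-cL}$ of the true score in $\|\cdot\|_\theta$. Hence, for large $L$, some linear combination $\Psi$ of its components has $\Gamma_\theta(\Psi)=a$ and $\|\Psi\|_\theta\le v_0+Ce^{-cL}$. For $r=m/n^{1/2}\in(0,1/2]$, taking $L$ to be a large multiple of $\log(1/r)$ gives

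$$zv_0+\Delta_0r\le n^{1/2}B_n\le zv_0+Cr\log^2(1/r).$$

**3. Preliminary results.** Conditions (1.3)–(1.6) are assumed from now on. The constants $C,c>0$ are uniform in $u\in U$, and $U$ may be replaced by any compact subset of $\Theta$. We write $\|\cdot\|_2,\|\cdot\|_4,\dots$ for moment norms and $\mathcal F_t=\sigma(y_j,j\le t)$.

Define $c_0=\omega/\mathcal B(1)$ and $\sum_{i\ge1}c_ix^i=\mathcal A(x)/\mathcal B(x)$. Put

$$w_t^L=c_0+\sum_{1\le i\le L}c_iy_{t-i}^2,\qquad X_t^L=\nabla_{(\omega,\alpha,\beta)}\log w_t^L.$$

We omit $L$ when $L=\infty$. At the true parameter, $w_t=\sigma_t^2$. With $\rho$ as in the next lemma, a *past* is a sequence $\xi=(y_0,y_{-1},\dots)$ with $\sum\rho^jy_{-j}^2<\infty$. We set $|\xi-\xi'|=\sum_{j\ge0}\rho^j|y_{-j}^2-y_{-j}'^{\,2}|$.

The first lemma gives uniform versions of estimates of Berkes, Horváth and Kokoszka (2003).

LEMMA 3.1. *There are* $0<\rho<1$ *and* $0<\delta\le1$ *such that* $E_u|y_0|^{2\delta}\le C$ *and*

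$$c_0\ge c,\qquad c_i\le C\rho^i,\qquad|\nabla c_i|\le Cic_i,\qquad|\nabla^2c_i|\le Ci^2c_i\qquad(i\ge1).\tag{3.1}$$

*Two trajectories generated from pasts* $\xi,\xi'$ *by the same innovations satisfy*

$$E|y_t^2-y_t'^{\,2}|^\delta\le Ce^{-ct}|\xi-\xi'|^\delta.\tag{3.2}$$

*For every random sequence with* $\sup_tE|y_t|^{2\delta}\le C$,

$$\Big\|\sup_{u,L}|X_t^L|\Big\|_8\le C,\qquad\|X_t-X_t^L\|_8+\|1\wedge\log(w_t/w_t^L)\|_8\le Ce^{-cL}.\tag{3.3}$$

PROOF. Condition (1.4) implies $\sum\beta_j<1$. Each $c_i$, $i\ge1$, is a polynomial of degree at most $i$ in the parameters, with nonnegative coefficients. This gives (3.1).

Write (1.2) as an affine recursion for the state vector, with independent matrices $\mathbf A_t$ satisfying $\|\mathbf A_t\|\le C(1+\varepsilon_t^2)$. For each $u$, (1.4) provides $k$ with $E\log\|\mathbf A_k\cdots\mathbf A_1\|<0$. Hence $E\|\mathbf A_k\cdots\mathbf A_1\|^\delta<1$ for some $\delta<\kappa/2$. By (1.5) and (1.6), this persists near $u$. Compactness and Jensen's inequality yield one $\delta$ with $E\|\mathbf A_t\cdots\mathbf A_1\|^\delta\le Ce^{-ct}$ on $U$. This gives the moment bound. It also gives (3.2), since the initial states differ by at most $C|\xi-\xi'|$.

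Let $R_j=\sum_{i>j}i\rho^iy_{t-i}^2$. Markov's inequality gives $P(R_j>e^{-cj})\le Ce^{-cj}$. By (3.1), $|X_t^L|\le C(j+R_j)$ for all $j\ge1$, so $\sup_{u,L}|X_t^L|$ has an exponential tail. Moreover,

$$\log(w_t/w_t^L)\le CR_L,\qquad |X_t-X_t^L|\le C(1+|X_t^L|)R_L.$$

Splitting according to whether $R_L\le e^{-cL}$ proves (3.3). $\square$

Let $\mathcal L_n$ be the class of Borel functions on $\mathbb R^n$ with $|F(x)-F(y)|\le H(x,y)$. Let $P_u^\xi$ be the law of $(y_t)_{t\ge1}$ started from the past $\xi$.

LEMMA 3.2. *On* $\sigma(y_t,t>g)$, $g\ge0$, *we have*

$$\|P_u^\xi-P_u^{\xi'}\|_{TV}\le Ce^{-cg}|\xi-\xi'|^\delta.\tag{3.4}$$

*Under* $P_u$,

$$\text{the absolute regularity coefficient of }(y_t)\text{ at lag }g\text{ is at most }Ce^{-cg},\tag{3.5}$$

$$\|F-E_uF\|_4\le Cn^{1/2}\qquad\text{for all }F\in\mathcal L_n.\tag{3.6}$$

PROOF. Given the same $y_1,\dots,y_{t-1}$, the two values of $\log w_t$ differ by at most $C\rho^t|\xi-\xi'|$. By (1.6) and scale invariance, the Hellinger distance between the conditional laws of $y_t$ obeys a nonrandom bound of the same form. The squared Hellinger distance between the joint laws is at most the sum of the squares of these bounds. Their total variation distance is therefore at most $C(1\wedge|\xi-\xi'|)$, which proves (3.4) for $g=0$.

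For $g>0$, use common innovations for the first $g$ steps. By (3.2), the new pasts satisfy $E|\xi_g-\xi_g'|^\delta\le Ce^{-cg}|\xi-\xi'|^\delta$, and (3.4) follows. Integrating over two independent stationary pasts gives (3.5).

For (3.6) we combine coupling with martingale differences, as in Chazottes, Collet, Külske and Redig (2007). Let $F_g$ be $F$ with its first $g$ arguments set to zero. Then $F_g-F_{g+1}$ is bounded by 1 and depends only on $y_t$, $t>g$. Summing over $g$ and using (3.4),

$$|E^\xi F-E^{\xi'}F|\le C(1+\log^+|\xi-\xi'|).$$

Let $y_t'$ be a copy of $y_t$ that is conditionally independent of it given $\mathcal F_{t-1}$. It follows that

$$|E(F\mid\mathcal F_t)-E(F\mid\mathcal F_{t-1})|\le C+CE(\log^+|y_t^2-y_t'^{\,2}|\mid\mathcal F_t).$$

These differences have bounded fourth moments, and so does $E(F\mid\mathcal F_0)-EF$. Burkholder's inequality gives (3.6). $\square$

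By (3.5) and Davydov's inequality, $\|\Psi\|_u$ exists. If $\Psi$ has window length $k$, then

$$\operatorname{Var}_u\sum_{1\le t\le n}\Psi_t\le Cnk\|\Psi_0\|_4^2.\tag{3.7}$$

For $x\in\mathbb R^n$, let $x^\circ$ be its extension by zeros and put

$$\bar\Psi(x)=\Psi(0)+n^{-1}\sum_{t\in\mathbb Z}\{\Psi_t(x^\circ)-\Psi(0)\}.$$

This differs from the ordinary average by $O(1/n)$, and $n\bar\Psi$ has Lipschitz constant at most $\Delta(\Psi)$ with respect to $H$. Hence (3.6) implies

$$\|\Psi\|_u\le C\Delta(\Psi).\tag{3.8}$$

Let $\psi_0,\psi_1$ be the scores of $\varphi$ for $\lambda$ and $\nu$ at $\lambda=0$. The conditional score $s_t=(X_t\psi_0(\varepsilon_t),\psi_1(\varepsilon_t))$ is a martingale difference. Put $S_n=s_1+\dots+s_n$ and $\mathbf J=Es_0s_0^T$.

LEMMA 3.3. *For each* $\eta>0$ *and* $u\in U$ *there is* $D\in\mathcal W^d$ *with* $E_uD_0=0$ *and*

$$\Big\|S_n-\sum_{1\le t\le n}D_t\Big\|_2\le\eta n^{1/2}\qquad\text{for all }n.$$

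*The window length and supremum of* $D$ *are bounded uniformly in* $u$.

PROOF. Approximate $\psi_j$ within $\eta'$ in $L^2(f_\nu)$ by a mean-zero function $\tilde\psi_j$, equal to a constant plus a smooth function with compact support in $\mathbb R\setminus\{0\}$. By (1.6) and compactness, finitely many smooth parts suffice for all $u\in U$. Put

$$D_t^L=\big(X_t^L\tilde\psi_0(y_t/\sqrt{w_t^L}),\ \tilde\psi_1(y_t/\sqrt{w_t^L})\big).$$

For finite $L$ this is bounded, since $|X_t^L|\le CL$. The variables $s_t-D_t^\infty$ are martingale differences of $L^2$-norm at most $C\eta'$. By (3.3), $\|D_t^{L}-D_t^\infty\|_4\le C(\eta')e^{-cL}$. Apply (3.7) to $D^{l+1}-D^l$ and sum the resulting standard deviations over $l\ge L$. The claim follows with $D=D^L-E_uD^L_0$, on taking $\eta'$ small and then $L$ large. $\square$

LEMMA 3.4. *The law of* $(y_1,\dots,y_n)$ *is continuously differentiable in* $u$ *in total variation. For* $n\ge2$ *and* $F\in\mathcal L_n$,

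$$|\nabla E_uF-\operatorname{Cov}_u(F,S_n)|\le Cn^{1/2}\log n.\tag{3.9}$$

PROOF. Let $P_{u,k}$ be the law of the process started with $y_t=0$ for $t\le-k$. With common innovations its squares are dominated by the stationary ones, so (3.3) applies. The density of $(y_t)_{-k<t\le n}$ is a finite product of kernels $\varphi(y_t;\log w_t,\nu)$. For fixed $k$ and $n$, the first two derivatives of $\log w_t$ are bounded uniformly in the observations, by (3.1). By (1.6) and scale invariance, the square root of this density is continuously differentiable in $L^2$. Thus, for bounded $F$,

$$\nabla E_{u,k}F=\sum_{-k<t\le n}E_{u,k}(Fs_t).$$

For $t\le0$, condition on $\mathcal F_t$ and use $Es_t=0$, (3.4) and the Cauchy–Schwarz inequality. This gives

$$|E(Fs_t)|\le Ce^{-c|t|}\sup|F|$$

under both $P_{u,k}$ and $P_u$.

By (3.4), the finite-dimensional laws of $P_{u,k}$ tend to those of $P_u$ in total variation, uniformly in $u$. Under all these laws, $s_t$ is approximated uniformly in $L^2$ by the bounded functions $D_t^L$ above. Hence $E_{u,k}F\to E_uF$ and $\nabla E_{u,k}F\to\sum_{t\le n}E_u(Fs_t)$, uniformly in $u$ and in $|F|\le1$. This proves the first assertion, with $\nabla E_uF=\sum_{t\le n}E_u(Fs_t)$.

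If $F\in\mathcal L_n$ is centered, then $|F|\le n$. The terms with $t\le-\log^2n$ contribute $O(1)$. By (3.6) and orthogonality, those with $-\log^2n<t\le0$ contribute $O(n^{1/2}\log n)$. $\square$

LEMMA 3.5. *The map* $u\mapsto P_u$ *is one-to-one, and* $\mathbf J$ *is nonsingular.*

PROOF. Suppose that $b_0+\sum_{i\ge1}b_iy_{-i}^2=0$ a.s., where the $b_i$ decay geometrically. Then all $b_i$ vanish. Otherwise the first nonzero $b_i$, $i\ge1$, would make the nondegenerate variable $\varepsilon_{-i}^2$ a function of its past.

If $P_u=P_v$, the conditional laws of $y_0$ agree. By (1.6), so do $\nu$ and $w_0$, and therefore $c_0$ and $\mathcal A/\mathcal B$. Now (1.3) gives $u=v$.

If $\mathbf h^T\mathbf J\mathbf h=0$, then by (1.6) the $\nu$-part of $\mathbf h$ vanishes and $\dot w_0=0$, where a dot denotes the derivative along $\mathbf h$. Thus $\dot c_0=0$ and $\dot{\mathcal A}\mathcal B=\mathcal A\dot{\mathcal B}$. So $\mathcal B$ divides $\dot{\mathcal B}$, which has degree at most $q$ and vanishes at zero. Hence $\dot{\mathcal B}=\dot{\mathcal A}=0$, and $\mathbf h=0$. $\square$

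Let $\mathcal H$ be the Hilbert space obtained by completing $\mathcal W$ under $\|\cdot\|_\theta$, modulo null elements. Its inner product is the limit of $n^{-1}$ times the covariance of partial sums. By Lemma 3.3, the components of the score define elements of $\mathcal H$, denoted by $s$, with Gram matrix $\mathbf J$. By (3.9),

$$\Gamma_\theta(\Psi)=\langle s,\Psi\rangle.$$

Since $\mathbf J$ is nonsingular and $\mathcal W$ is dense, $\Gamma_\theta$ maps $\mathcal W$ onto $\mathbb R^d$. Projection and (3.8) give

$$\inf_{\Gamma_\theta(\Psi)=a}\|\Psi\|_\theta=v_0>0,\qquad\Delta_0:=\inf_{\Gamma_\theta(\Psi)=a}\Delta(\Psi)>0.\tag{3.10}$$

Normalized centered sums of functions in $\mathcal W$ are asymptotically normal, also along convergent sequences of parameters. This follows from (3.5) and (3.6) by blocking and Lyapounov's theorem. By Lemma 3.3, under $P_\theta$ the convergence holds jointly with $n^{-1/2}S_n$.

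The last lemma is local asymptotic normality, in the martingale form used by Swensen (1985).

LEMMA 3.6. *Let* $\theta_n=\theta+n^{-1/2}\mathbf h$ *and let* $K_n\subset\mathbb R^n$ *be Borel sets. If* $(1_{K_n},n^{-1/2}\mathbf h^TS_n)$ *converges in distribution to* $(I,W)$ *under* $P_\theta$, *then*

$$P_{\theta_n}(K_n)\to E\{I\exp(W-\tfrac12\operatorname{Var}W)\}.$$

PROOF. Let $R_n$ be the law obtained by drawing the past from $P_\theta$ and then generating $y_1,\dots,y_n$ with parameter $\theta_n$. By Lemma 3.4, stationary pasts for $\theta$ and $\theta_n$ can be coupled so that any fixed number of their coordinates agree with probability tending to one. The moment bound in Lemma 3.1 controls the remaining coordinates. So (3.4) gives $R_n(K_n)-P_{\theta_n}(K_n)\to0$.

Let $1+Y_t$ be the square root of the ratio of the conditional densities of $y_t$ under $R_n$ and $P_\theta$. Put $v=\mathbf h^T\mathbf J\mathbf h$. By (1.6), (3.3) and dominated convergence,

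$$nE\big(Y_t-\tfrac12n^{-1/2}\mathbf h^Ts_t\big)^2\to0.$$

The ergodic theorem then gives $\sum Y_t^2\to v/4$ and $\max|Y_t|\to0$ in probability. The variable $-2E(Y_t\mid\mathcal F_{t-1})$ is the squared $L^2$-distance between the square roots of the two conditional densities. The same expansion therefore gives $\sum E(Y_t\mid\mathcal F_{t-1})\to-v/8$. Consequently

$$2\sum_{1\le t\le n}\log(1+Y_t)=n^{-1/2}\mathbf h^TS_n-v/2+o_P(1),$$

and Le Cam's third lemma applies. $\square$

**4. Proofs.** We first show that the covariance of a Lipschitz function with a block of observations can essentially be computed inside the block.

LEMMA 4.1. *Let* $V=V(y_1,\dots,y_k)$, $k\ge2$, *have mean zero under* $P_u$. *Let* $F$ *be a Borel function of finitely many* $y_t$, $t\in\mathbb Z$, *that changes by at most 1 when one argument is changed. Then*

$$E_u(FV)\le\sup_{G\in\mathcal L_k}E_u(GV)+C\|V\|_2\log^2k.$$

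PROOF. Call the observations outside $[1-i,k+i]$ the $i$-exterior. Let $Z$ be a bounded function of the block and the $i$-exterior. By (3.5) and the Cauchy–Schwarz inequality, replacing the exterior by an independent copy changes $E(ZV)$ by at most

$$Ce^{-ci}\|V\|_2\sup|Z|.\tag{4.1}$$

Let $F_i$ be $F$ with all arguments in $[1-i,k+i]$ set to zero, and let $g=\lceil\log^2k\rceil$. The difference $F_i-F_{i+1}$ depends only on the $i$-exterior and is bounded by 2. Also, $F_i$ is constant for large $i$. Summing (4.1) over $i\ge g$ gives $|E(F_gV)|\le C\|V\|_2$.

Let $F^*$ be $F$ with only the $g$ arguments on each side of the block set to zero. Then $|F-F^*|\le2g$ and $|F^*-F_g|\le k$. Apply (4.1) to $F^*-F_g$ and condition on the independent exterior. What remains is a function in $\mathcal L_k$, and the claim follows. $\square$

LEMMA 4.2. *For every* $\mathbf h$, *the function* $u\mapsto N_u(\mathbf h)$ *is continuous. Moreover,*

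$$\mathbf h^T\nabla E_uF\le nN_u(\mathbf h)\qquad\text{for all }F\in\mathcal L_n.\tag{4.2}$$

PROOF. If $F\in\mathcal L_n$, then $F/n\in\mathcal W$ and $\Delta(F/n)\le1$. This proves (4.2). Hence

$$N^{(k)}(u):=k^{-1}\sup_{G\in\mathcal L_k}\mathbf h^T\nabla E_uG\le N_u(\mathbf h).$$

By Lemma 3.4, $N^{(k)}$ is continuous. We show that it converges uniformly to $N_u(\mathbf h)$.

Assume $|\mathbf h|=1$. Fix $0<\eta<1$ and take $D$ from Lemma 3.3. Divide $n=Mk$ observations into $M$ blocks of length $k$. Let $V_j$ be the sum of those $\mathbf h^TD_t$ whose windows lie in block $j$. Only a bounded number of bounded terms is omitted per block. By (3.5), for large $k$ and uniformly in $u$ and $M$,

$$\|\mathbf h^TS_n-(V_1+\dots+V_M)\|_2\le2\eta n^{1/2}.\tag{4.3}$$

Let $\Delta(\Psi)\le1$. Apply (3.6), (4.3) and Lemma 4.1 to $F=n\bar\Psi$, and let $M\to\infty$. We obtain

$$\mathbf h^T\Gamma_u(\Psi)\le k^{-1}\sup_{G\in\mathcal L_k}E_u(GV_1)+C\eta+Ck^{-1/2}\log^2k.$$

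By (4.3) with $M=1$, (3.6) and (3.9), the right side is at most $N^{(k)}(u)+C\eta+Ck^{-1/2}\log^2k$. Taking the supremum over $\Psi$ completes the proof. $\square$

For $D\in\mathcal H$, put

$$\|D\|_*=\sup\{\langle D,\Psi\rangle:\Psi\in\mathcal W,\ \Delta(\Psi)\le1\}.$$

By (3.8), $\|D\|_*\le C\|D\|_\theta$. The next lemma says that about $\|D\|_*n^{1/2}$ replacements suffice to imitate an exponential tilt in the direction $D$.

LEMMA 4.3. *Let* $D\in\mathcal W$ *be centered under* $P_\theta$, *let* $Z_n=n^{-1/2}\sum_{1\le t\le n}D_t$, *and let* $b>\|D\|_*$. *Let* $K_n,K_n'\subset\mathbb R^n$ *be nonempty compact sets with* $H(K_n,K_n')>bn^{1/2}$. *Then, for every* $Q>0$,

$$E_\theta\big[1_{K_n'}\{Q\wedge\exp(Z_n-\tfrac12\|D\|_\theta^2)\}\big]\le1-P_\theta(K_n)+o(1).\tag{4.4}$$

PROOF. Put $M=\lfloor n^{1/4}\rfloor$, $g=\lceil\log^2n\rceil$ and $k=\lfloor n/M\rfloor-g$. Choose $M$ blocks of length $k$, separated by gaps of length $g$. Only $o(n^{1/2})$ observations lie outside the blocks. By (3.5), the joint law of the blocks is within $o(1)$ in total variation of the product $P'$ of their laws.

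Let $V$ be the sum of the $D_t$ whose windows lie in a given block. By (3.6), $\|V\|_4\le Ck^{1/2}$. Truncate $V$ at $\pm n^{1/2}/4$ and center it, obtaining $\tilde V$. Then

$$|\tilde V|\le n^{1/2}/2,\qquad\|\tilde V\|_4\le Ck^{1/2},\qquad\|V-\tilde V\|_2\le Ckn^{-1/2}.\tag{4.5}$$

Thus $\Lambda=\prod_{j\le M}(1+n^{-1/2}\tilde V_j)$ is the density, with respect to $P'$, of a product probability measure $P''$. By (4.5), under $P'$,

$$n^{-1/2}\sum_j(V_j-\tilde V_j)\to0,\qquad n^{-1}\sum_j\tilde V_j^2\to\|D\|_\theta^2,\qquad n^{-3/2}\sum_j|\tilde V_j|^3\to0$$

in probability. The same limits hold under $P_\theta$. Since $D$ is bounded, $Z_n-n^{-1/2}\sum V_j=o(1)$. Therefore

$$\log\Lambda=Z_n-\tfrac12\|D\|_\theta^2+o_P(1).\tag{4.6}$$

Fix $\|D\|_*<b_1<b_2<b$. If $G\in\mathcal L_k$ is centered, then $\Delta(G/k)\le1$, so

$$\sum_{t\in\mathbb Z}E(GD_t)\le k\|D\|_*.$$

The terms whose windows do not lie in the block contribute $O(k^{1/2}\log^2k)$. To see this, use (3.6) for those within $\log^2k$ of the ends of the block, and use $|G|\le k$ with (3.5) for the others. Together with (4.5), this shows that for large $n$,

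$$E(G\tilde V)\le b_1k\le b_1n/M\qquad\text{for all }G\in\mathcal L_k.\tag{4.7}$$

Let $F$ be the Hamming distance from the vector of block coordinates to the projection of $K_n$ on those coordinates. It is lower semicontinuous and has Lipschitz constant at most 1. It vanishes on $K_n$ and, for large $n$, exceeds $b_2n^{1/2}$ on $K_n'$. Choose a smooth nondecreasing function $\chi$ equal to 0 on $(-\infty,0]$ and to 1 on $[b_2-b_1,\infty)$. We claim that

$$E''\chi(n^{-1/2}F-b_1)\le E'\chi(n^{-1/2}F)+O(M^{-1/2}).\tag{4.8}$$

As in Lindeberg's method, we change the laws of the blocks one at a time. At each step we also lower the argument of $\chi$ by $b_1/M$. Condition on all blocks except the current one. Before the step, the argument of $\chi$ is $v+n^{-1/2}G$, where $v$ is a constant and $G\in\mathcal L_k$ is centered. The step changes the conditional expectation by

$$E\{(1+n^{-1/2}\tilde V)\chi(v+n^{-1/2}G-b_1/M)\}-E\chi(v+n^{-1/2}G).$$

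Both $n^{-1/2}G$ and $n^{-1/2}\tilde V$ have mean zero and $L^4$-norm $O(M^{-1/2})$. By Taylor's formula, the change equals

$$\chi'(v)\{n^{-1}E(G\tilde V)-b_1/M\}+O(M^{-3/2}),$$

uniformly in the other blocks. The first term is nonpositive by (4.7). Summing over the $M$ steps proves (4.8).

By (4.6), the left side of (4.4) is at most $P''(F>b_2n^{1/2})+o(1)$. By (4.8), this is at most

$$P'(F>0)+o(1)\le1-P_\theta(K_n)+o(1).\qquad\square$$

For $0\le\mu\le1$, put

$$\ell(\theta,\mu)=\inf\{(1-\mu)z\|\Psi\|_\theta+\mu\Delta(\Psi):\Gamma_\theta(\Psi)=a\}.$$

Then $B_n(\theta)=d_n\ell(\theta,\mu_n)$, where $\mu_n=m/(nd_n)$. As a function of $\mu$, $\ell$ is concave and upper semicontinuous, hence continuous on $[0,1]$. It is positive by (3.10).

PROOF OF THEOREM 1.1. By passing to subsequences, we may assume that $m/n^{1/2}\to r\in[0,\infty]$. Fix $0<\vartheta<1$. We shall find $\theta_n$ with

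$$|\theta_n-\theta|\le C_0d_n,\qquad a^T(\theta_n-\theta)\sim2\vartheta B_n(\theta),$$

such that, for large $n$, no estimator has error less than $a^T(\theta_n-\theta)/2$ at both $\theta$ and $\theta_n$. The constant $C_0$ will not depend on $r$ or $\vartheta$, so this proves the theorem.

Suppose that such estimators exist along a subsequence. Consider the samples $y$ for which $T(x)<a^T(\theta+\theta_n)/2$ whenever $H(x,y)\le m$, and those for which the opposite strict inequality always holds. Two samples at distance at most $2m$ are both within $m$ of some $x$. Hence these two sets are more than $2m$ apart. By (1.7) and inner regularity, they contain compact sets $K_n,K_n'$ with

$$P_\theta(K_n)\ge\Phi(z)-1/n,\qquad P_{\theta_n}(K_n')\ge\Phi(z)-1/n,\qquad H(K_n,K_n')>2m.\tag{4.9}$$

We choose $\theta_n$ so that (4.9) is impossible.

*Case* $r<\infty$. The function

$$a'\mapsto\inf\{z\|\Psi\|_\theta+r\Delta(\Psi):\Gamma_\theta(\Psi)=a'\}$$

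is a seminorm on $\mathbb R^d$. Its value at $a$ is $\lim n^{1/2}B_n$. A supporting linear functional gives $\mathbf h$ with $a^T\mathbf h=\lim n^{1/2}B_n$ and

$$\langle\mathbf h^Ts,\Psi\rangle\le z\|\Psi\|_\theta+r\Delta(\Psi)\qquad\text{for all }\Psi\in\mathcal W.\tag{4.10}$$

Since $\Gamma_\theta$ is onto, $|\mathbf h|\le C(1+r)$. Take $\theta_n=\theta+2\vartheta n^{-1/2}\mathbf h$.

Regard the left side of (4.10) as a functional on the diagonal of $\mathcal W\times\mathcal W$. By the Hahn–Banach theorem, it is the sum of two functionals bounded by $z\|\cdot\|_\theta$ and $r\Delta$, respectively. The first is represented by some $R\in\mathcal H$. Thus

$$\|R\|_\theta\le z,\qquad\|\mathbf h^Ts-R\|_*\le r.$$

If $r>0$, approximate $2\vartheta(\mathbf h^Ts-R)$ in $\mathcal H$ by a centered $D\in\mathcal W$, so closely that

$$\|D\|_*<2r,\qquad v:=\|2\vartheta\mathbf h^Ts-D\|_\theta<2z.$$

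If $r=0$, take $D=0$. Then $v<2z$ follows directly from (4.10).

Along a further subsequence, $(1_{K_n'},Z_n,2\vartheta n^{-1/2}\mathbf h^TS_n)$ converges in distribution under $P_\theta$ to some $(I,Z,W)$. Here $(Z,W)$ is centered normal and $\operatorname{Var}(W-Z)=v^2$. By (4.9) and Lemma 4.3, on letting $Q\to\infty$,

$$E\{I\exp(Z-\tfrac12\operatorname{Var}Z)\}\le\Phi(-z).$$

For $r=0$ this holds simply because $K_n$ and $K_n'$ are disjoint. On the other hand, Lemma 3.6 gives

$$E\{I\exp(W-\tfrac12\operatorname{Var}W)\}\ge\Phi(z).$$

The two exponentials are probability densities whose log ratio is normal with variance $v^2$. By the Neyman–Pearson lemma, a test of size at most $\Phi(-z)$ between them has power at most $\Phi(v-z)<\Phi(z)$. This is a contradiction.

*Case* $r=\infty$. Now $B_n\sim\Delta_0m/n$. The same supporting functional argument gives $\mathbf h$ with

$$a^T\mathbf h=\Delta_0,\qquad N_\theta(\mathbf h)\le1.\tag{4.11}$$

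Take $\theta_n=\theta+2\vartheta(m/n)\mathbf h$ and $F=H(\cdot,K_n)\in\mathcal L_n$. Since $P_\theta(F=0)\ge1/2$ for large $n$, (3.6) gives $E_\theta F=O(n^{1/2})=o(m)$. Integrating (4.2) from $\theta$ to $\theta_n$ and using the continuity in Lemma 4.2, we get

$$E_{\theta_n}F\le(2\vartheta+o(1))m.$$

By (3.6) again, $P_{\theta_n}(F>2m)\to0$. This contradicts (4.9). $\square$

PROOF OF THEOREM 1.2. We first construct a preliminary estimator. Each $\Gamma_u$ is onto, so near each $u\in U$ the means of some $d$ functions in $\mathcal W$ form a smooth coordinate system. By Lemma 3.5, any two distinct parameters are separated by the mean of some function in $\mathcal W$. Compactness therefore provides $\Psi^1,\dots,\Psi^{j_0}$ such that their vector of means $\mathbf m(u)$ has a derivative of rank $d$ on $U$, and

$$|\mathbf m(u)-\mathbf m(v)|\ge c|u-v|\qquad\text{for all }u,v\in U.$$

Let $\tilde\theta(x)$ be a measurable minimizer over $v\in U$ of $|(\bar\Psi^i(x))_{i\le j_0}-\mathbf m(v)|$. For every fixed $\Psi\in\mathcal W$,

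$$\sup_{H(x,y)\le m}|\bar\Psi(x)-E_u\Psi_0|\le|\bar\Psi(y)-E_u\Psi_0|+\frac mn\Delta(\Psi)=O_P(d_n).\tag{4.12}$$

Hence $\tilde\theta(x)-u=O_P(d_n)$. Here and below, the orders are uniform in $u\in U$ and refer to the supremum over $H(x,y)\le m$.

By Lemma 3.4 and (3.5), the functions $E_u\Psi_0$, $\Gamma_u(\Psi)$ and $\|\Psi\|_u$ are continuous in $u$. Together with $\Delta(\Psi)$, they define a map from $\mathcal W$ to the separable space $C(U)^{d+2}\times\mathbb R$. Extend our finite list to a sequence $\Psi^1,\Psi^2,\dots$ whose image is dense in the image of $\mathcal W$.

For $j\ge j_0$ and $\mathbf b\in\mathbb R^j$, put $\Psi^{\mathbf b}=\sum_{i\le j}b_i\Psi^i$. Let $\ell_j(u,\mu)$ be the minimum of

$$(1-\mu)z\|\Psi^{\mathbf b}\|_u+\mu\Delta(\Psi^{\mathbf b})+j^{-1}\sum_{i\le j}b_i^2\qquad\text{subject to }\Gamma_u(\Psi^{\mathbf b})=a.$$

The objective is strictly convex and coercive. The constraint matrix is continuous and has full rank. Hence the minimizer $\mathbf b_j(u,\mu)$ is unique, and both $\mathbf b_j$ and $\ell_j$ are continuous on $U\times[0,1]$.

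Also, $\ell_j\downarrow\ell$ pointwise. Indeed, given an admissible $\Psi$, choose $\Psi^i$ with nearly the same image and restore the constraint by a small combination of $\Psi^1,\dots,\Psi^{j_0}$. The penalty on this fixed combination tends to zero as $j\to\infty$.

With $\tilde{\mathbf b}=\mathbf b_j(\tilde\theta,\mu_n)$, define

$$T_{n,j}(x)=a^T\tilde\theta+\sum_{i\le j}\tilde b_i\{\bar\Psi^i(x)-E_{\tilde\theta}\Psi^i_0\}.$$

Fix $j$ and write $\mathbf b=\mathbf b_j(u,\mu_n)$. The constraint at $\tilde\theta$ and Taylor's formula give

$$T_{n,j}(x)-a^Tu=\sum_{i\le j}\tilde b_i\{\bar\Psi^i(x)-E_u\Psi_0^i\}+o_P(d_n).$$

By uniform continuity and (4.12), we may replace $\tilde{\mathbf b}$ by $\mathbf b$. Hence, for either sign,

$$\sup_{H(x,y)\le m}\pm\{T_{n,j}(x)-a^Tu\}\le\pm\{\bar\Psi^{\mathbf b}(y)-E_u\Psi_0^{\mathbf b}\}+\frac mn\Delta(\Psi^{\mathbf b})+o_P(d_n).$$

Apply the central limit theorem along sequences on which $u$ and $\mu_n$ converge. It follows that, for all sufficiently large $n$,

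$$e_n(T_{n,j},u)\le d_n\{\ell_j(u,\mu_n)+1/j\}\qquad\text{for all }u\in U.\tag{4.13}$$

Let $j_n\to\infty$ so slowly that (4.13) holds with $j=j_n$, and put $T_n=T_{n,j_n}$. Suppose that $u_n\to\theta$ and, along a subsequence, $\mu_n\to\mu$. By monotonicity in $j$,

$$\limsup e_n(T_n,u_n)/d_n\le\ell_j(\theta,\mu)\qquad\text{for every }j\ge j_0.$$

The right side decreases to $\ell(\theta,\mu)=\lim B_n(\theta)/d_n>0$. This proves the theorem. $\square$

PROOF OF THEOREM 1.3. For a lower semicontinuous metric, the Kantorovich–Rubinstein theorem [Villani (2003), Theorem 1.14] identifies the optimal coupling cost with the supremum of the difference of means over functions with Lipschitz constant 1. These functions may be taken Borel, by Lusin's theorem and Lipschitz extension from a $\sigma$-compact set of full measure. Passing from $F\in\mathcal L_n$ to $F/n$, and from $\Psi$ to $n\bar\Psi$, we obtain

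$$\bar d(u,v)=\sup\{E_u\Psi_0-E_v\Psi_0:\Delta(\Psi)\le1\}.\tag{4.14}$$

(i) The seminorm $N_\theta$ is finite by (3.8), and it is a norm because $\Gamma_\theta$ is onto. Differentiating the mean of each fixed $\Psi$ in (4.14) gives

$$\liminf_{s\to0}\bar d(\theta,\theta+s\mathbf h)/|s|\ge N_\theta(\mathbf h).$$

Conversely, (4.14) bounds this ratio by the average of $N_u(\mathbf h)$ over the segment from $\theta$ to $\theta+s\mathbf h$. By Lemma 4.2, the average tends to $N_\theta(\mathbf h)$.

If $\Gamma_\theta(\Psi)=a$, then $a^T\mathbf h\le N_\theta(\mathbf h)\Delta(\Psi)$. Together with (4.11), this gives $\Delta_0=\max_{\mathbf h\ne0}a^T\mathbf h/N_\theta(\mathbf h)$, and the formula for $B_n$ follows.

(ii) Let $u,v\in U$ satisfy $\bar d(u,v)<2\pi$. Then $E_vF-E_uF\le n\bar d(u,v)$ for all $F\in\mathcal L_n$. As in the case $r=\infty$ above, (4.9) is impossible for the pair $u,v$ when $n$ is large. This gives the lower bound.

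For the upper bound, use the sequence $\Psi^i$ from the preceding proof. Let $\mathcal S_j(x)$ be the set of $u\in U$ such that

$$|\bar\Psi^i(x)-E_u\Psi^i_0|\le\frac mn\Delta(\Psi^i)+\frac1j\qquad\text{for all }i\le j.$$

Let $T(x)$ be the midpoint of the range of $a^Tu$ over this set, or zero if the set is empty. With probability tending to one, uniformly on $U$, the true parameter belongs to $\mathcal S_j(x)$ for all $x$ with $H(x,y)\le m$. For large $n$, any two points $u,v\in\mathcal S_j(x)$ satisfy

$$|E_u\Psi_0^i-E_v\Psi_0^i|\le2\pi\Delta(\Psi^i)+3/j\qquad\text{for all }i\le j.$$

These conditions define a decreasing sequence of compact subsets of $U\times U$. By density and (4.14), their intersection is $\{\bar d\le2\pi\}$. The maximum of $a^T(u-v)$ over these sets therefore decreases to $\Omega(2\pi)$. The error of $T$ is at most half of this maximum, which completes the proof. $\square$
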